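# Seller Risk Aversion in Ascending Auctions with Unobserved Heterogeneity: What Winning Bids Can and Cannot Reveal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an ascending auction in which a CARA or CRRA seller sets her reserve price optimally, knowing a valuation distribution that varies across auctions and that the analyst does not observe. This distribution is regular and has a uniformly Lipschitz hazard rate near the reserve, but need not be separable or finite dimensional. The data are the winning bid, the reserve, the seller's value and an exogenous number of bidders. We show that risk aversion is identified in every such model if and only if $\inf (I'-1)/I=1$, where $I<I'$ range over the observed numbers of bidders together with 1. Thus two consecutive auction sizes suffice, while the sizes $3,5,\dots,999$ do not. We also find the minimax rate from $L$ auctions when the set of sizes is finite and identifying, valuation densities are uniformly regular with $s$ bounded derivatives, and the seller's value has a density bounded away from zero. The rate is $L^{-1/2}$ if that value is independent of the heterogeneity. It is $L^{-s/(2s+1)}$ if any fixed amount of dependence is allowed, however small.

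## 1 Introduction

A low reserve price may mean that the seller is risk averse. It may also mean that the analyst has misjudged the demand she faces. Gimenes, Qi and Srisuma (2026, GQS hereafter) identify seller risk aversion by recovering the valuation distribution from winning bids and inserting it in the seller's first-order condition. They then develop a $\sqrt L$-rate estimator. Their argument needs the seller to know no more about demand than the analyst, and they list unobserved heterogeneity among its possible extensions.

This paper determines how far their results extend in that direction. We keep their bidding model, reserve price rule and bid data, and we let each auction have its own latent valuation distribution. The number of bidders is exogenous. The starting point is that sellers with the same value who choose the same reserve face the same hazard rate at that reserve, however else their markets differ.

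Theorem 1 characterizes the sets of auction sizes from which winning bids always recover this hazard rate, and hence risk aversion. It assumes regular distributions and a local Lipschitz bound on their hazard rates. Identification holds if there are two-bidder auctions, or two consecutive sizes, or pairs of large sizes whose ratio tends to one. For every other set of sizes, we construct observationally equivalent economies with any two prescribed risk parameters.

The case studied by GQS, a fixed number of bidders, falls on the negative side when that number is at least three. Their parameter is then an upper bound on risk aversion, and the sellers may in fact be risk neutral.

Theorem 2 concerns estimation for a finite identifying set of sizes, under uniform smoothness and regularity bounds and with a continuously distributed seller's value. If that value is independent of the latent distribution, the rate $L^{-1/2}$ is attainable without smoothing. If the joint law is only known to be within a fixed factor of the product law, the optimal rate is $L^{-s/(2s+1)}$, however close the factor is to one. The lower bound holds even if all valuations are observed.

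Section 2 contains the model and the identification results. Section 3 gives the estimators and their optimality, and Section 4 concludes. All proofs are in the Appendix.

### Background Literature

The closest use of reserve prices is by Roberts (2013), who controls for a scalar unobservable by assuming that the reserve is monotone in it. Freyberger and Larsen (2022) combine the reserve with two order statistics under separable heterogeneity. We need neither a scalar index nor separability. In exchange, we require optimal reserves and an observed seller's value, and we recover only the seller's preferences.

Hernández, Quint and Turansick (2020) identify additive heterogeneity from variation in the number of bidders. Mbakop (2021), Luo and Xiao (2023) and Cho, Luo and Xiao (2024) use several order statistics, with finite or additive heterogeneity. Quint (2008) and Aradillas-López, Gandhi and Quint (2013) bound revenue and optimal reserves under correlated values, for a seller who does not condition on the latent state. They show that ignoring correlation overstates the optimal reserve, and Proposition 3(i) is an analogue for an informed seller. Relations between order statistics at adjacent sample sizes are classical; see Athey and Haile (2002) and Coey, Larsen and Sweeney (2019) for auction applications.

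Slow rates arise for bidder risk aversion in Campo, Guerre, Perrigne and Vuong (2011), and for parameters identified on thin sets in Khan and Tamer (2010). We know of no earlier characterization of identifying auction sizes for seller risk aversion, or of its minimax rates under unobserved heterogeneity.

## 2 Model and identification

An auction has a random valuation distribution $F$, a seller's value $W$, and a number of bidders $N$ with support $\mathcal I\subseteq\{2,3,\dots\}$. The seller knows $(F,W)$. The analyst observes $(B,R,W,N)$, where $B$ is the winning bid and $R$ is the reserve price. We omit covariates. The positive identification results also apply conditionally on them.

### 2.1 Bidders' behavior

**Assumption M1.**

*(i) Given $(F,W,N)$, the $N$ valuations are independent draws from $F$, and $B$ is the second highest.*

*(ii) $N$ is independent of $(F,W)$.*

Given $F$ and $N=I$, the CDF of $B$ is $\phi_I\circ F$, where $\phi_I(a)=Ia^{I-1}-(I-1)a^I$. In particular $\phi_1\equiv1$. If $F$ has density $f$ and hazard rate $\lambda=f/(1-F)$, the density of $B$ is $\lambda\,\kappa_I(F)$, where

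$$\kappa_I(a)=I(I-1)a^{I-2}(1-a)^2=I\{\phi_{I-1}(a)-\phi_I(a)\}.\tag{1}$$

### 2.2 Seller's behavior

The seller's marginal utility is $U_\theta'(v)=e^{-\theta\ell(v)}$, where $\theta\in\Theta=[0,\bar\theta]$ and $\bar\theta>0$. The function $\ell$ is known: $\ell(v)=v$ for CARA and $\ell(v)=\log v$ for CRRA.

**Assumption M2.** *The following hold almost surely.*

*(i) $F$ has a positive continuous density on its support $[\underline v,\bar v]\subset(0,\infty)$, and $J(v)=v-1/\lambda(v)$ is strictly increasing.*

*(ii) $W\in(\underline v,\bar v)$, and $R$ maximizes the seller's expected utility.*

*(iii) For some constant $K$, $R+1/K<\bar v$ and $\lambda$ is $K$-Lipschitz on $[R,R+1/K]$.*

Parts (i) and (ii) apply the model of GQS auction by auction. Part (iii) lets us differentiate mixtures. The support may vary across auctions, and $F$ may depend on $W$. Define

$$M_\theta(r,w)=\frac{U_\theta(r)-U_\theta(w)}{U_\theta'(r)}=\int_w^r e^{\theta\{\ell(r)-\ell(t)\}}dt,$$

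which is strictly increasing in $\theta$ when $r>w$. As in Proposition 2 of GQS, the optimal reserve does not depend on $N$, lies in $(W,\bar v)$, and is the unique solution of

$$\lambda(R)\,M_\theta(R,W)=1.\tag{2}$$

Let $\alpha=F(R)$ be the screening level. Let $G_I(v|w,r)=E[\phi_I(F(v))\mid W=w,R=r]$, and let $g_I$ be its right derivative in $v$. Both are observed when $I\in\mathcal I$.

**Proposition 1.** Under Assumptions M1 and M2, for almost every $(w,r)$ and every $I\ge2$,

$$M_\theta(r,w)\,g_I(r|w,r)=E[\kappa_I(\alpha)\mid w,r]=I\{G_{I-1}(r|w,r)-G_I(r|w,r)\}>0.\tag{3}$$

### 2.3 Which auction sizes identify risk aversion

A *structure* is a value of $\theta$ and a law of $(F,W)$ satisfying M1 and M2. The law of $N$ is held fixed. Two structures are *equivalent* if they generate the same law of $(B,R,W,N)$. Put

$$\rho(\mathcal I)=\inf\left\{\frac{I'-1}{I}:\ I<I',\ \ I,I'\in\mathcal I\cup\{1\}\right\}\ \ge1.$$

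**Theorem 1.** Suppose Assumptions M1 and M2 hold.

(i) If $\rho(\mathcal I)=1$, then equivalent structures have the same $\theta$.

(ii) If $\rho(\mathcal I)>1$, then for any distinct $\theta,\theta'\in\Theta$ and any law of $W$ with compact support in $(0,\infty)$, there are equivalent structures with these risk parameters and this law of $W$.

The sets $\{2\}$ and $\{7,8\}$ identify $\theta$, and so do the squares $\{4,9,16,\dots\}$. The sets $\{3\}$, $\{3,5,\dots,999\}$ and $\{4,8,16,\dots\}$ do not.

To see why gaps matter, let $\mu_j=E[\alpha^j(1-\alpha)^2\mid w,r]$. The density $g_I$ at the reserve reveals $\mu_{I-2}/M_\theta$. The CDFs at neighboring sizes $I<I'$ reveal one weighted sum of $\mu_{I-1},\dots,\mu_{I'-2}$. If this sum has a single term, $M_\theta$ is determined. Otherwise there is room to move the terms against each other. The work in part (ii) is to do this for all sizes at once, while matching the bid distributions at every price and keeping every $F$ regular.

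The examples in part (ii) have a small markup $R-W$. When $\mathcal I$ is infinite, their screening levels accumulate at one. For finite $\mathcal I$, identification also fails locally at any markup, provided the screening level is sufficiently dispersed.

**Proposition 2.** Let $\mathcal I$ be finite with $\rho(\mathcal I)>1$. Take a structure in which $(W,R)$ lies in a compact subset of $\{0<w<r\}$. Suppose that, for positive constants $\tau$ and $C$, almost surely $[R-\tau,R+\tau]\subset(\underline v,\bar v)$ and on this interval

$$\lambda\in C^2,\qquad \min\{\lambda,J'\}\ge1/C,\qquad \max\{\lambda,|\lambda'|,|\lambda''|\}\le C.\tag{4}$$

Suppose also that the matrix with entries $E[(1-\alpha)^4\alpha^{i+j}\mid W,R]$, $0\le i,j\le\max\mathcal I-2$, has eigenvalues at least $1/C$. Then every $\theta'\in\Theta$ close enough to $\theta$ is the parameter of an equivalent structure.

The next result treats a fixed number of bidders. A structure with nonrandom $F$ is the model of GQS without covariates.

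**Proposition 3.** Let $\mathcal I=\{I\}$ with $I\ge3$.

(i) If a structure has nonrandom $F$ and parameter $\theta$, every equivalent structure has parameter at most $\theta$.

(ii) For each $\theta\in(0,\bar\theta]$, some structure with nonrandom $F$ and parameter $\theta$ is equivalent to a risk-neutral structure in which $F$ takes two values, $W$ is uniform on an interval, and $F$ and $W$ are independent.

The positive results use bids only through $\max(B,R)$, so they allow a binding reserve. The negative results hold even when $B$ is observed below the reserve, but further data can overturn them. For example, a record of whether the object sold reveals $E[\alpha^I\mid w,r]$, and hence $E[\alpha^{I-1}\mid w,r]$. The sizes $I-2$ and $I$ then determine the middle term of (3).

## 3 Risk-aversion estimators and optimal rates

We now have a random sample of $L$ auctions. Let $\mathcal I$ be finite with $\rho(\mathcal I)=1$, and fix $I\in\mathcal I$ with $I-1\in\mathcal I\cup\{1\}$. The probabilities $\pi_n=P(N=n)$ are taken as known. Fix an integer $s\ge1$ and nondegenerate intervals $\mathcal V=[\underline v,\bar v]\subset(0,\infty)$ and $\mathcal W=[w_1,w_2]\subset(\underline v,\bar v)$.

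**Assumption S($\varepsilon$).**

*(i) Almost surely $F$ has support $\mathcal V$, $f\ge1/K$, $\|f\|_{C^s}\le K$ and $J'\ge1/K$.*

*(ii) $W$ has support $\mathcal W$ and a density of at least $1/K$ there.*

*(iii) The law of $(F,W)$ has a density between $e^{-\varepsilon}$ and $e^{\varepsilon}$ with respect to the product of its marginals.*

We take $K$ large enough that the uniform laws on $\mathcal V$ and $\mathcal W$ satisfy (i) and (ii) strictly. Part (iii) means independence when $\varepsilon=0$, and we read it as no restriction when $\varepsilon=\infty$.

Let $D_l=\mathbf 1[N_l=I]/\pi_I$ and $D_l^-=\mathbf 1[N_l=I-1]/\pi_{I-1}$, with $D_l^-=0$ if $I=2$. Let $k$ be a bounded kernel that vanishes outside $(0,1]$, with $\int k=1$ and $\int t^jk(t)dt=0$ for $1\le j<s$. For $h=L^{-1/(2s+1)}$, the sample version of (3) is

$$\widehat\Psi_1(\theta)=\frac1L\sum_{l=1}^L\left\{\frac{D_lM_\theta(R_l,W_l)}{h}\,k\!\left(\frac{B_l-R_l}{h}\right)-I(D_l-D_l^-)\mathbf 1[B_l>R_l]\right\}.$$

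Under independence we can avoid estimating a density. Define

$$\begin{aligned}
Y_l(\theta)&=\{D_lM_\theta(B_l,W_l)-I(D_l-D_l^-)(B_l-R_l)\}\mathbf 1[B_l>R_l],\\
Z_l(\theta)&=D_l\,\partial_wM_\theta(B_l,W_l)\,\mathbf 1[B_l>R_l].
\end{aligned}$$

At the true parameter, the seller's reserve also maximizes the mean of $Y_l$ given $(F,W)$. The envelope principle (Milgrom and Segal, 2002) then equates the derivative of that mean in $W$ with the mean of $Z_l$.

To use this, let $\omega(w)=(w-w_1)(w_2-w)$, and let $\mathcal C_l$ be the set of points of $\mathcal W$ whose nearest sample value is $W_l$. Weighting by spacings, in the manner of Lewbel and Schennach (2007), gives

$$\widehat\Psi_2(\theta)=\sum_{l=1}^L\int_{\mathcal C_l}\{\omega'(w)Y_l(\theta)+\omega(w)Z_l(\theta)\}\,dw.$$

For $j=1,2$, let $\widehat\theta_j$ minimize $|\widehat\Psi_j|$ over $\Theta$. Let $\mathcal R_L(\varepsilon)=\inf\sup E|\widehat\theta-\theta|$, where the infimum is over all estimators and the supremum is over structures satisfying S($\varepsilon$).

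**Theorem 2.** In the setting of this section, as $L\to\infty$,

$$\mathcal R_L(0)\asymp L^{-1/2},\qquad\mathcal R_L(\varepsilon)\asymp L^{-s/(2s+1)}\quad\text{for each fixed }\varepsilon\in(0,\infty].$$

The first rate is attained by $\widehat\theta_2$ and the second by $\widehat\theta_1$. Both lower bounds remain valid if all valuations are observed and the law of $W$ is known to be uniform.

For the second lower bound, we give the hazard rate many small independent bumps. Under the risk-averse alternative, the bumps are slightly biased, so that on average they cancel the effect of risk aversion on bids. Only the few bumps that determine the reserve stay unbiased. This leaves the law of $(W,R)$ unchanged, and it creates little dependence because $W$ affects at most four bumps.

## 4 Conclusion

With exogenous participation and optimal reserves, seller risk aversion can be identified from winning bids without a model of the heterogeneity. Under M1 and M2, this holds for all structures exactly when $\rho(\mathcal I)=1$. In the setting of Section 3, a uniform $\sqrt L$ rate holds under exact independence between the seller's value and demand, and fails under any fixed relaxation of it.

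We have not characterized the identifying sets when $W$ must be both continuously distributed and independent of $F$. Theorem 1(i) and Proposition 3 settle that question for a single auction size. The rate when $\varepsilon$ shrinks with $L$ is also left open.

## Appendix

Appendix A proves the positive identification results, Appendix B constructs the equivalent structures, and Appendix C proves Theorem 2.

### A. Identification

**Proof of Proposition 1.** We first recall why (2) characterizes the reserve. The derivative of expected utility at $r$ is

$$NF(r)^{N-1}f(r)U_\theta'(r)\{1/\lambda(r)-M_\theta(r,W)\}.$$

The term in braces is positive for $r\le W$ and negative at $\bar v$. It equals $-J(r)-\{M_\theta(r,W)-r\}$. This is strictly decreasing for $r\ge W$, because $\partial_rM_\theta=1+\theta\ell'M_\theta\ge1$ there. Its unique root is therefore the maximizer.

Now condition on $(W,R)=(w,r)$. By (2), $\lambda(r)$ equals the constant $1/M_\theta(r,w)$. By M2(iii) and dominated convergence, $g_I(r|w,r)=\lambda(r)E[\kappa_I(\alpha)\mid w,r]$. Equation (1) and $0<\alpha<1$ give (3). ∎

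**Proof of Theorem 1(i).** It suffices to recover $M=M_\theta(r,w)$ for almost every $(w,r)$. We condition on $(w,r)$ and drop it from the notation. If $\mathcal I\cup\{1\}$ contains consecutive integers, apply (3).

Otherwise $(I'-1)/I\ge1+1/I$ for every pair. Hence there is a sequence of pairs $I<I'$ in $\mathcal I$ with $I\to\infty$ and $d=\log(I'/I)\to0$. Limits below are along this sequence.

Let $\bar\alpha\in(0,1]$ be the essential supremum of $\alpha$. Since $a^{I-1}\le\phi_I(a)\le Ia^{I-1}$, we have $G_I(r)^{1/I}\to\bar\alpha$. Thus $\bar\alpha$ is identified.

Extend $\phi_n$ and $\kappa_n$ to real $n\ge2$. Let $\beta(a)=-a\log a/(1-a)$, which extends continuously to $[0,1]$ and is positive on $(0,1]$. Differentiation gives

$$-\frac{n\,\partial_n\phi_n(a)}{\kappa_n(a)}=\beta(a)+\frac{a\{-\log a-(1-a)\}}{(n-1)(1-a)^2}.$$

The last term lies in $[0,1/(2n-2)]$, by the power series of $-\log a$ in $1-a$.

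Fix $b>0$. For $t\in[0,d]$, put $n=Ie^t$ and $a_t=F(r+bt)$. By M2(iii), $\lambda(r+bt)=1/M+o(1)$ and $1-a_t=(1-\alpha)(1+o(1))$, uniformly in $t$ and $F$. Integrating the derivative of $t\mapsto\phi_n(a_t)$ yields

$$G_{I'}(r+bd)-G_I(r)=\int_0^dE\big[\kappa_n(a_t)\{b/M-\beta(\alpha)+o(1)\}\big]dt.\tag{5}$$

The weight $\kappa_n(a_t)$ concentrates where $\alpha$ is near $\bar\alpha$. Indeed, for $0<2\eta<\bar\alpha$ and large $I$,

$$\frac{E[\kappa_n(a_t);\,\alpha\le\bar\alpha-2\eta]}{E[\kappa_n(a_t)]}\le\frac{2(\bar\alpha-2\eta+o(1))^{n-2}}{(\bar\alpha-\eta)^{n-2}E[(1-\alpha)^2;\,\alpha>\bar\alpha-\eta]}\to0,$$

uniformly in $t$. The observable left side of (5) is therefore eventually positive if $b>M\beta(\bar\alpha)$, and eventually negative if $b<M\beta(\bar\alpha)$. This identifies $M\beta(\bar\alpha)$, and hence $M$. ∎

### B. Equivalent structures

#### B.1 Additional lemmas

Write $\Lambda=-\log(1-F)$ and $\varphi_I(x)=\phi_I(1-e^{-x})$. With $S=e^{-x}$ and $\alpha=1-S$,

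$$\varphi_I'=I(I-1)S^2\alpha^{I-2},\qquad\varphi_I''+2\varphi_I'=I(I-1)(I-2)S^3\alpha^{I-3}.\tag{6}$$

Call a positive random variable $x$ *flexible*, with constants $(\tau,C)$, if there are numbers $p_I>0$, $I\in\mathcal I$, with two properties:

(a) $E\sup_{|\xi|\le\tau}|\varphi_I^{(j)}(x+\xi)|\le Cp_I$ for all $I\in\mathcal I$ and $1\le j\le4$.

(b) The linear map
$$\zeta\mapsto\big(E[\zeta\varphi_I'(x)]/p_I,\ E[\zeta\varphi_I''(x)]/p_I\big)_{I\in\mathcal I}$$
from $L^\infty$ to $\ell^\infty(\mathcal I)^2$ has a linear right inverse $Q$ of norm at most $C$.

The first lemma changes the hazard rate at one point without changing any winning bid distribution.

**Lemma B.1.** Let a random $F$ satisfy M2(i), and let (4) hold on a nonrandom interval $[r-\tau,r+\tau]\subset(\underline v,\bar v)$. Suppose that $\lambda(r)=\lambda_0$ is nonrandom and that $x=\Lambda(r)$ is flexible with constants $(\tau,C)$. There is $\eta>0$, depending only on $(\tau,C)$, such that for $|c-1|\le\eta$ there is a random $F_c$ with the following properties:

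- It has the same support as $F$ and satisfies M2(i).
- Its hazard rate is $c\lambda_0$ at $r$ and is $2C$-Lipschitz on $[r-\tau,r+\tau]$.
- $E\phi_I(F_c(v))=E\phi_I(F(v))$ for all $v$ and all $I\in\mathcal I$.

**Proof of Lemma B.1.** Put $\delta=|c-1|$. Implicit constants depend only on $(\tau,C)$. For $\xi\in L^\infty$ with $\|\xi\|<\tau$, define

$$T_j(\xi)=\big(E[\varphi_I^{(j)}(x+\xi)-\varphi_I^{(j)}(x)]/p_I\big)_{I\in\mathcal I},\qquad j=0,1.$$

By (a) and Taylor's theorem, these maps into $\ell^\infty(\mathcal I)$ have bounded and Lipschitz first and second derivatives.

*Step 1: matching at $r$.* The derivative of $(T_0,T_1)\circ Q$ at zero is the identity. Apply the inverse function theorem with target $\big(0,(c^{-1}-1)(E\varphi_I'(x)/p_I)_I\big)$, whose norm is $O(\delta)$. We obtain $\zeta$ with $\|\zeta\|=O(\delta)$ and

$$E\varphi_I(x+\zeta)=E\varphi_I(x),\qquad cE\varphi_I'(x+\zeta)=E\varphi_I'(x),\qquad I\in\mathcal I.\tag{7}$$

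*Step 2: matching at all prices.* Let $Q_0a=Q(a,0)$. Choose $\tau_0\in(0,\tau)$ so that $\|T_0'(\xi)Q_0-\mathrm{Id}\|\le1/2$ whenever $\|\xi\|\le\tau_0$. Choose $\tau_1\in(0,\tau)$ with $C\tau_1\le\tau_0/2$. Let $\chi$ be smooth, equal to one near $r$, and compactly supported in $(r-\tau_1,r+\tau_1)$. On this interval put

$$y(v)=\Lambda(v)-x,\qquad d(v)=\chi(v)\{\zeta+(c-1)\lambda_0(v-r)\}.$$

By (4), $y$ is a $C^2$ curve in $L^\infty$ with $\|y(v)\|\le\tau_0/2$. The curve $d$ has $C^2$ norm $O(\delta)$. For small $\delta$, the map

$$a\mapsto a-T_0(y+d+Q_0a)+T_0(y)$$

is a contraction of the ball $\|a\|\le\tau_0/(4C)$ into itself, and it moves zero by $O(\delta)$. Its fixed point $a(v)$ is $O(\delta)$, and it is $C^2$ by the implicit function theorem. It vanishes wherever $\chi=0$, and also at $r$ by (7).

Let $z=d+Q_0a$, so that $T_0(y+z)=T_0(y)$. Differentiating this identity gives

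$$\begin{aligned}
T_0'(y+z)z'&=\{T_0'(y)-T_0'(y+z)\}y',\\
T_0'(y+z)z''&=\{T_0'(y)-T_0'(y+z)\}y''+T_0''(y)[y',y']-T_0''(y+z)[y'+z',y'+z'].
\end{aligned}$$

The inverse of $T_0'(y+z)Q_0$ has norm at most 2. The first equation therefore gives $a',z'=O(\delta)$, and the second then gives $a'',z''=O(\delta)$.

At $v=r$, the first equation reads $T_0'(\zeta)\{c\lambda_0+Q_0a'(r)\}=T_0'(0)\lambda_0$. By (7), this forces $a'(r)=0$. Hence $z'(r)=(c-1)\lambda_0$.

Take a version of $z$ with $C^2$ paths, extend it by zero, and let $F_c=1-e^{-\Lambda-z}$. Since $J'=1+\lambda'/\lambda^2$, the bounds (4) keep both $\lambda$ and $J'$ positive for small $\delta$, and they give the Lipschitz bound. The identity $T_0(y+z)=T_0(y)$ is the required equality of bid distributions. ∎

The second lemma uses the idea, due to Gurariy and Matsaev (1966), that lacunary powers behave like functions with disjoint supports. We give a direct construction.

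**Lemma B.2.** If $\rho=\rho(\mathcal I)>1$, there is a flexible discrete random variable that is bounded away from zero.

**Proof of Lemma B.2.** List the sizes as $3\le I_1<I_2<\cdots$, and let $\nu=1-1/\rho$. The definition of $\rho$ gives

$$I_{j+1}\ge\rho I_j,\qquad I_{j+1}-I_j-1\ge\nu I_{j+1}/2,\qquad I_j^{-1}-I_{j+1}^{-1}\ge\nu/I_j.$$

*Step 1: the distribution.* Let $A$ be large, with $1+1/A<\rho$ and $\gamma=\nu^2A/4\ge3$. Put

$$\sigma_j=A/I_j,\qquad\sigma_j^*=(A+1)/I_j,\qquad b_j=(I_j+I_{j+1}-5)/2,$$

and define $q_1=1$ and $q_{j+1}=q_j\exp\{-b_j(\sigma_j-\sigma_{j+1})\}$.

Fix $n$ and $m\in\{I_n-3,I_n-2\}$, and let $u_j=q_je^{-m\sigma_j}$. Then $\log(u_{j+1}/u_j)=(m-b_j)(\sigma_j-\sigma_{j+1})$. We have $b_j-m\ge\nu I_{j+1}/4$ for $j\ge n$, and $m-b_j\ge\nu I_n/4$ for $j<n$. Using $e^{-t}\le1/t$, we obtain

$$\frac{u_j}{u_n}\le\Big(\frac{I_n}{I_j}\Big)^{\gamma}\quad(j>n),\qquad\frac{u_j}{u_n}\le e^{-\gamma I_n/I_j}\le\Big(\frac{I_j}{I_n}\Big)^{\gamma}\quad(j<n).\tag{8}$$

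For each $j$ and each $\sigma\in\{\sigma_j,\sigma_j^*\}$, give $\alpha=1-e^{-x}$ an atom at $e^{-\sigma}$ with mass $q_j/(\Sigma S^2)$. Here $S=1-e^{-\sigma}$ and $\Sigma$ is a normalizing constant. The atoms are distinct. By (8) with $n=1$, $q_j\le(I_1/I_j)^\gamma$. Also $S^{-2}=O(I_j^2)$, so $\Sigma$ is finite. Since $\sigma\le A+1$, the variable $x$ is bounded away from zero. Set

$$p_{I_n}=I_n(I_n-1)q_ne^{-(I_n-2)\sigma_n}/\Sigma.$$

*Step 2: property (b).* Replace $\varphi_{I_n}''$ by $(\varphi_{I_n}''+2\varphi_{I_n}')/t_n$, where $t_n=(I_n-2)(e^{\sigma_n}-1)\in[A/3,Ae^A]$. For fixed $A$, this row operation is bounded and has a bounded inverse.

The map in (b) becomes a matrix of $2\times2$ blocks, with rows indexed by sizes and columns by pairs of atoms. By (6), its $n$th diagonal block is

$$\begin{pmatrix}1&e_n\\1&e_no_n\end{pmatrix},\qquad e_n=e^{-(I_n-2)/I_n}\in[e^{-1},1],\qquad o_n=\frac{e^{\sigma_n^*}-1}{e^{\sigma_n}-1}\in[1+A^{-1},2e].$$

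The inverses of these blocks have norm $O(A)$, uniformly in $n$.

At either atom of index $j$, concavity gives $S/(1-e^{-\sigma_n})\le2\max(1,I_n/I_j)$. By (6) and (8), every entry of block $(n,j)$ with $j\ne n$ is therefore at most $2\rho^{-(\gamma-1)|n-j|}$. The off-diagonal row sums are exponentially small in $A$. For large $A$, a Neumann series inverts the matrix on $\ell^\infty$. Fix such an $A$.

*Step 3: property (a).* Let $\tau\le\min(1,\inf x/2)$. Constants $C_1$ may now depend on $A$, but not on $\tau$, $n$ or $j$. For $y\ge\inf x/2$ and $1\le i\le4$, differentiating (6) gives

$$|\varphi_I^{(i)}(y)|\le C_1(1+Ie^{-y})^3\varphi_I'(y).$$

At an atom of index $j$, shifting $x$ by at most $\tau$ changes $S$ by a bounded factor and changes $\log\alpha$ by at most $C_1\tau/I_j$. The contribution of this atom to the expectation in (a), divided by $p_{I_n}$, is thus at most

$$C_1(u_j/u_n)(1+I_n/I_j)^3\exp(C_1\tau I_n/I_j),$$

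where $m=I_n-2$. If $C_1\tau\le\gamma/2$, then (8) and the geometric growth of the sizes bound the sum over $j$ uniformly in $n$. ∎

#### B.2 Proofs of results

**Proof of Theorem 1(ii).** Take $x$ from Lemma B.2. Reduce $\tau$ so that $\tau<1/2$ and $\log(1+\tau)<\inf x$. For each value of $x$, define $z(t)=e^x/(1-t)$ on $[-\tau,1)$. Then

$$0<z(-\tau)-1<(2-\tau)z'(-\tau).$$

Hence $z$ extends smoothly to $[-2,1)$ with $z(-2)=1$, $z'>0$ and $z''>0$.

The CDF $H=1-1/z$ on $[-2,1]$ has a positive continuous density. Its virtual valuation has derivative $zz''/(z')^2>0$. Its hazard rate on $[-\tau,\tau]$ is $1/(1-t)$, and its cumulative hazard at zero is $x$. Lemma B.1 is unaffected by translating the support. It gives distributions $H_c$, for $|c-1|\le\eta$, with hazard rate $c$ at zero and the same winning bid distributions as $H$.

Draw $W$ from the prescribed law, independently of $x$. For a constant $\Delta>0$, put

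$$R=W+\Delta,\qquad M=M_\theta(R,W),\qquad c=M/M_{\theta'}(R,W).$$

As $\Delta\to0$, $M\to0$ and $c\to1$ uniformly in $W$. Fix $\Delta$ so that $|c-1|\le\eta$ and $R-2M>0$, and define

$$F(v)=H\Big(\frac{v-R}{M}\Big),\qquad\widetilde F(v)=H_c\Big(\frac{v-R}{M}\Big).$$

The construction in Lemma B.1 uses only convergent iterations, so $H_c$ is measurable in $c$. Since $M\ge\Delta$, the value $W$ is interior to the support and M2(iii) holds.

The hazard rates at $R$ are $1/M_\theta(R,W)$ and $1/M_{\theta'}(R,W)$. By (2), $R$ is optimal under both $(\theta,F)$ and $(\theta',\widetilde F)$. The laws of $B$ given $(W,R,N)$ agree, so the structures are equivalent. ∎

**Proof of Proposition 2.** Condition on $(W,R)$, and take $x=\Lambda(R)$ and $p_I=1$. Property (a) holds because $\mathcal I$ is finite.

By (6), $\varphi_I'$ and $\varphi_I''$ span the same space as $S^2\alpha^{I-3}$ and $S^2\alpha^{I-2}$. Since $\rho>1$, the pairs $\{I-3,I-2\}$ are disjoint sets of nonnegative integers. The vector $\Phi=(\varphi_I'(x),\varphi_I''(x))_{I\in\mathcal I}$ therefore consists of $S^2$ times linearly independent polynomials in $\alpha$. The eigenvalue condition bounds $(E\Phi\Phi^\top)^{-1}$, so $Qy=\Phi^\top(E\Phi\Phi^\top)^{-1}y$ satisfies (b).

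These constants are uniform in $(W,R)$, and $Q$ is measurable in $(W,R)$. Apply Lemma B.1 with $c=M_\theta(R,W)/M_{\theta'}(R,W)$, which tends to one uniformly as $\theta'\to\theta$. By (2), the reserve is unchanged. ∎

**Proof of Proposition 3.** (i) The ratio $\kappa_I'(a)/\phi_I'(a)=(I-2)(1-a)/a-2$ is decreasing, so $\kappa_I\circ\phi_I^{-1}$ is concave. Let $\theta'$ belong to an equivalent structure. Jensen's inequality and (3) give

$$M_{\theta'}g_I(r|w,r)\le\kappa_I\circ\phi_I^{-1}(G_I(r|w,r))=M_\theta g_I(r|w,r).$$

Hence $\theta'\le\theta$.

(ii) Let $\chi$ be smooth, equal to one on $[2,3]$, and compactly supported in $(1,4)$. For small $\delta>0$ and $t\ge0$, put

$$x_\pm(t)=t\pm\delta\chi(t),\qquad x_0=\varphi_I^{-1}\big(\tfrac12\varphi_I(x_+)+\tfrac12\varphi_I(x_-)\big).$$

By (6), $\varphi_I''(t)/\varphi_I'(t)=(I-2)/(e^t-1)-2$. A Taylor expansion therefore gives, in $C^1[2,3]$,

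$$y:=1/x_0'-1=\delta^2p+O(\delta^4),\qquad p(t)=\frac{(I-2)e^t}{2(e^t-1)^2},$$

where $p>0>p'$.

The function $M_\theta(v,v-m)/m=1+\theta\ell'(v)m/2+O(m^2)$ is smooth near $(v,m)=(1,0)$. By the implicit function theorem, it equals $1+y$ when $m=y\mu(v,y)$, for a smooth $\mu$ with $\mu(1,0)=2/\theta$.

Solve $v'=y\mu(v,y)$ on $[2,3]$ with $v(2)=1$. Then $v'/\delta^2\to2p/\theta$ in $C^1$, so $v'>0>v''$ for small $\delta$. Extend $v$ smoothly to $[0,\infty)$ with $0<v'=O(\delta^2)$ and $v''<0$, and with $v'$ proportional to $e^{-t}$ for large $t$.

Define $F_j(v(t))=1-e^{-x_j(t)}$ for $j\in\{0,+,-\}$. These distributions have positive continuous densities on a common compact support in $(0,\infty)$. They are regular for small $\delta$, since

$$(v-v'/x_j')'=v'\{1+x_j''/(x_j')^2\}-v''/x_j'>0.$$

The function $w=v-v'$ is strictly increasing, and $w(2)\ge v(1)>v(0)$. Let $W$ be uniform on $w([2,3])$. For $t\in[2,3]$, the inverse hazard rates of $F_\pm$ at $v(t)$ equal $v'=M_0(v,w)$. That of $F_0$ equals $v'(1+y)=M_\theta(v,w)$.

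Thus a seller with parameter $\theta$ facing $F_0$ chooses the same reserve as a risk-neutral seller facing $F_+$ or $F_-$. Draw the latter two with equal probabilities, independently of $W$. In both structures $B$ is independent of $W$, and its CDF at $v(t)$ is $\varphi_I(x_0(t))$. ∎

### C. Proof of Theorem 2

#### C.1 Upper bounds

Let $\theta_0$ be the true parameter and let $g^F=\lambda\kappa_I(F)$. Positive constants $c$ and $C$ are uniform over the class.

By S(i), $K^{-2}(\bar v-R)\le1/\lambda(R)\le K^2(\bar v-R)$. Also $R-W\le M_{\theta_0}(R,W)\le C(R-W)$. Together with (2) and $W\in\mathcal W$, these bounds show that $\bar v-R$, $R-W$, $g^F(R)$ and $\partial_\theta M_\theta(R,W)$ are all at least $c$. Implicit differentiation of (2) shows that the reserve function $r_F(w)$ satisfies

$$r_F'=\frac{-\partial_wM_{\theta_0}}{\partial_rM_{\theta_0}-1+J'}\in[c,C].$$

Equation (1) gives, for every $b\in(\underline v,\bar v)$,

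$$E\big[I(D-D^-)\mathbf 1[B>b]\mid F,W\big]=g^F(b)/\lambda(b).\tag{9}$$

For each estimator we find a function $\Psi_j$ with $\Psi_j(\theta_0)=0$ and $\Psi_j'\ge c$. Writing $e_j=\widehat\Psi_j-\Psi_j$, we then have

$$|\widehat\theta_j-\theta_0|\le C\sup_\Theta|e_j|\le C\Big(|e_j(0)|+\int_\Theta|e_j'(\theta)|\,d\theta\Big).\tag{10}$$

*The kernel estimator.* Let $\Psi_1(\theta)=E[(M_\theta-M_{\theta_0})(R,W)\,g^F(R)]$. The densities $g^F$ are bounded in $C^s$. Given $(F,W)$ and $N=I$, the variable $h^{-1}k((B-R)/h)$ therefore has mean $g^F(R)+O(h^s)$ and second moment $O(1/h)$.

By (9) and (2), both $e_1(\theta)$ and $e_1'(\theta)$ have mean $O(h^s)$ and variance $O(1/(Lh))$. Inequality (10) gives the rate $L^{-s/(2s+1)}$. This argument does not use S(iii).

*The estimator under independence.* By (9), the means of $Y(\theta)$ and $Z(\theta)$ given $F$ and $W=w$ are

$$y_F(w)=\int_{r_F(w)}^{\bar v}\{M_\theta(b,w)-1/\lambda(b)\}g^F(b)\,db,\qquad z_F(w)=\int_{r_F(w)}^{\bar v}\partial_wM_\theta(b,w)g^F(b)\,db.$$

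Leibniz's rule and (2) give

$$z_F-y_F'=r_F'\,g^F(r_F)\,(M_\theta-M_{\theta_0})(r_F,w).$$

When $\varepsilon=0$, the means given $W=w$ alone are $y=E y_F$ and $z=E z_F$, where the law of $F$ does not depend on $w$. Since $\omega$ vanishes at both endpoints,

$$\Psi_2(\theta):=\int_{\mathcal W}(\omega'y+\omega z)\,dw=\int_{\mathcal W}\omega\,E\big[r_F'g^F(r_F)(M_\theta-M_{\theta_0})(r_F,w)\big]dw.$$

Hence $\Psi_2(\theta_0)=0$ and $\Psi_2'\ge c$.

The variables $Y,Z$ and their $\theta$-derivatives are bounded. The functions $y,z$ and their $\theta$-derivatives are uniformly Lipschitz in $w$. Given $W_1,\dots,W_L$, both $e_2(\theta)$ and $e_2'(\theta)$ therefore have mean and variance of order $\sum_l|\mathcal C_l|^2$.

Now $|\mathcal C_l|^2\le4\int_{\mathcal C_l}|w-W_l|\,dw$. By S(ii), $P(\min_l|w-W_l|>t)\le e^{-Lt/K}$ for $w\in\mathcal W$. Thus $E\sum_l|\mathcal C_l|^2\le C/L$, and (10) gives the rate $L^{-1/2}$.

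#### C.2 Lower bounds

We use the two-point method (Tsybakov, 2009, Chapter 2). Suppose two structures have parameters $0$ and $\delta$, and the chi-squared divergence between their laws for one auction is at most $1/(2L)$. By Pinsker's inequality, the two sample laws are within $1/2$ in total variation. Every estimator then has risk at least $\delta/8$ under one of them.

Fix $\varepsilon>0$. In both structures $W$ is uniform on $\mathcal W$.

*Step 1: the valuation distributions.* Let $F_0$ be uniform on $\mathcal V$. Its hazard rate is $\lambda_0(v)=1/(\bar v-v)$, and its risk-neutral reserve is $r_0(w)=(w+\bar v)/2$.

Let $\chi$ be smooth, equal to one near $r_0(\mathcal W)$, and compactly supported in $(r_0(\underline v),\bar v)$. Let $\psi\ge0$ be smooth and compactly supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\psi(\cdot-j)=1$. For small constants $c_1,\eta\in(0,1)$, put

$$h=L^{-1/(2s+1)},\qquad a=c_1h^s,\qquad\delta=\eta a,\qquad\psi_j(v)=\psi(v/h-j).$$

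Only indices with $\chi\psi_j\not\equiv0$ are used. For signs $\xi_j\in\{-1,1\}$, define the hazard rates

$$\lambda_\xi=\lambda_0+a\chi\sum_j\xi_j\psi_j,\qquad\widetilde\lambda_\xi=(1-\chi)\lambda_\xi+\frac{\chi}{M_\delta(v,\,v-1/\lambda_\xi)}.$$

The last term is read as zero outside the support of $\chi$. Both hazard rates differ from $\lambda_0$ only on that support, by $O(c_1)$ in $C^s$. For small $c_1$, they define distributions satisfying S(i) and M2. Since $M_0(v,v-m)=m$,

$$\widetilde\lambda_\xi=\lambda_\xi-\delta\chi b+O(\delta a),\qquad b(v)=\lambda_0(v)^2\,\partial_\theta M_\theta(v,2v-\bar v)\big|_{\theta=0}.\tag{11}$$

The function $b$ is smooth near the support of $\chi$.

*Step 2: the two structures.* Call $j$ *near* if $|jh-r_0(W)|<2h$. At most four indices are near.

- In the first structure, $\theta=0$ and the hazard rate is $\lambda_\xi$. The signs are independent, fair and independent of $W$.
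- In the second, $\theta=\delta$ and the hazard rate is $\widetilde\lambda_\xi$. Given $W$, the signs are independent. The near signs are fair, and the others have mean $\eta b(jh)$.

To check S(iii) for the second structure, consider the product law under which every sign has mean $\eta b(jh)$. Relative to it, the law of $\xi$ given $W$ has density $\prod_{j\text{ near}}\{1+\eta b(jh)\xi_j\}^{-1}$. This lies in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$ for a small $\eta$ that does not depend on $L$. The marginal law of $\xi$ obeys the same bounds. Their ratio lies in $[e^{-\varepsilon},e^\varepsilon]$, and $F$ is a function of $\xi$, so S(iii) holds.

*Step 3: the reserves agree.* In the first structure, $R$ is the unique solution of $R-1/\lambda_\xi(R)=W$. The left side is $2R-\bar v+O(a)$, so $|R-r_0(W)|\le h$ for small $c_1$. Hence $R$ is a function of $W$ and the near signs.

For large $L$ we have $\chi(R)=1$, so $\widetilde\lambda_\xi(R)=1/M_\delta(R,W)$. By (2), the same function gives the reserve in the second structure. The vector consisting of $W$, $N$, the near signs and $R$ thus has the same law in both structures.

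*Step 4: the valuations are close in law.* Reveal this vector and all the valuations, and condition on the vector. Let $u$ vanish outside the support of $\chi$. Under the hazard rate $\lambda_0+u$, the valuations have density, relative to $F_0^{\otimes N}$,

$$\prod_{i=1}^N\Big(1+\frac{u(v_i)}{\lambda_0(v_i)}\Big)e^{-\int_{\underline v}^{v_i}u}=1+\sum_{i=1}^N\Big(\frac{u(v_i)}{\lambda_0(v_i)}-\int_{\underline v}^{v_i}u\Big)+O(\|u\|_\infty^2).\tag{12}$$

In both structures $\|u\|_\infty=O(a)$. Let $\bar u$ be the difference between the two conditional means of $u$. By (11),

$$\bar u=\delta\chi\Big(\sum_{j\text{ not near}}b(jh)\psi_j-b\Big)+O(\delta a).$$

This is $O(\delta)$ within $3h$ of $r_0(W)$. It is $O(\delta h)$ elsewhere, because $\sum_j\psi_j=1$, $b$ is Lipschitz and $a\le h$. Consequently $\int\bar u^2=O(\delta^2h)$ and $\int|\bar u|=O(\delta h)$.

Average (12) over the remaining signs. For large $L$, both resulting densities are at least $1/2$. Their chi-squared divergence is therefore at most

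$$C(\delta^2h+a^4)\le C(c_1^2h^{2s+1}+c_1^4h^{4s})\le2Cc_1^2/L,$$

where we used $4s\ge2s+1$. The constant $C$ does not depend on $c_1$ or on the conditioning vector. For small $c_1$, the divergence is at most $1/(2L)$. Hence

$$\mathcal R_L(\varepsilon)\ge\tfrac18\eta c_1L^{-s/(2s+1)}.$$

*Step 5: the case $\varepsilon=0$.* Use the hazard rates of Step 1 with $a=0$ and $\delta=c_1L^{-1/2}$. Both distributions are nonrandom, and both reserves equal $r_0(W)$. The hazard rates differ by $O(\delta)$ in $C^s$, so (12) bounds the divergence by $C\delta^2$. For small $c_1$, this gives $\mathcal R_L(0)\ge c_1L^{-1/2}/8$. ∎
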